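# Robustly Optimal Mixed Bundling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers several goods to one additive buyer and maximizes worst-case revenue under moment conditions. Che and Zhong (2025) show that information on the mean and dispersion of each category of goods leads her to sell each category as a separate bundle. They leave open what ambiguity would call for mixed bundling. We extend their theorem to a seller who collects categories into groups. She has information on each group's pooled dispersion and on the mean values of the buyer's first, second and later choices within it. Suppose this information is consistent with equal category means within each group. Then, for every superlinear convex dispersion function, it is robustly optimal to post random prices for "any $k$ categories of the group." Singleton groups give the Che–Zhong theorem. When the moments are known exactly and are nondegenerate, and dispersion is a power moment, we find the mechanism in closed form. If some group then has two or more categories, no sale of the goods in disjoint bundles is robustly optimal. Such sales can lose an unbounded factor of the guarantee.

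## 1. Introduction

Why would a seller who knows little about demand offer her goods both singly and together? The robust theory of multiproduct pricing explains the two simpler formats. Carroll (2017) obtains separate sales when only the marginal distributions of values are known. Deb and Roesler (2024) obtain pure bundling when the prior is exchangeable and the buyer's information is unknown. Che and Zhong (2025) connect the two formats: a seller with moment information on disjoint categories should sell each category as its own bundle. In each case a good belongs to exactly one offer. Che and Zhong close by asking what ambiguity would justify mixed bundling.

Mixed bundling often takes the form of a price for any one, any two, or any three products. Theater subscriptions are a standard example (Chu, Leslie and Sorensen, 2011). Such a seller may not know which play a customer likes best. She may still know that customers value their favorite well above their second choice. Moments of labeled categories do not express this, since with symmetric data they allow a buyer who values all categories equally.

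We add this knowledge to the Che–Zhong model. Categories are collected into *groups*. The seller has information on item means, on the mean value of the buyer's $j$th favorite category in each group, and on a convex dispersion moment summed over each group.

Our first main result, Theorem 1, assumes that this information is consistent with equal category means within each group. It shows that **bundle-size pricing** is robustly optimal among all mechanisms. The seller draws a price schedule at random, and the buyer's payment for each group depends only on how many of its categories he takes. With singleton groups the assumption holds automatically, and we recover Theorem 1 of Che and Zhong. For exactly known moments, and under a curvature condition met by all power moments, Proposition 1 gives the saddle point in closed form, even with unequal category means.

The theorem does not follow by treating the ranks as separate goods. The buyer cannot be sold his second choice without his first, so the prices of different ranks interact. The best way to randomize each price on its own may be infeasible, and even when it is feasible the prices must be suitably correlated. We construct the correlation from a martingale.

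Our second main result, Theorem 2, concerns necessity in the closed-form case. Under nondegeneracy conditions, every robustly optimal mechanism must use the same allocation along the worst-case curves. With power moments and a group of at least two categories, this excludes every partition of the goods into separately sold bundles. Proposition 2 gives examples with $n$ goods in which all such mechanisms lose a factor of order at least $\log\log n$. Finally, Theorem 3 extends the first result to convex ambiguity sets that are closed under certain reductions in dispersion.

The paper relates to two literatures. The first studies mixed bundling under a known distribution, starting with Adams and Yellen (1976) and McAfee, McMillan and Whinston (1989). Bundle-size pricing is studied by Hitt and Chen (2005), by Chu et al. (2011), and, for many goods, by Abdallah, Asadpour and Reed (2021). Bikhchandani and Mishra (2024) relate symmetric goods to identical units with decreasing marginal values, and our revenue bound uses their rank-preservation idea. Chen (2026) gives conditions on a known distribution under which selling by quantity is optimal.

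The second literature is robust mechanism design. We take truncated Pareto distributions and their associated price densities from Carrasco et al. (2018) and Che and Zhong (2025). For one category, our formula for the guarantee is the value found by Roesler and Szentes (2017) and Du (2018). Our backward ironing resembles the recursion of Fiat et al. (2016) for the FedEx problem. Brooks and Du (2024) give a general theory of informational ambiguity. It does not cover our sets, because garbling the buyer's information can change the mean value of his favorite. Tang and Wang (2026) also use order statistics as the seller's data, but theirs are taken across bidders for one good.

Section 2 presents the model. Sections 3 and 4 treat optimality and necessity. Section 5 considers more general ambiguity, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model

A seller has items $N=\{1,\dots,n\}$ and no costs. One buyer has additive values $v\in\mathbb R^n_+$ and quasilinear utility.

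**Moment conditions.** A partition $\mathcal K$ divides the items into *categories*, and $v_K:=\sum_{i\in K}v_i$. A partition $\mathcal G$ of $\mathcal K$ divides the categories into *groups*. If group $g$ has $r_g$ categories, write their values in decreasing order as
$$y_{g1}(v)\ge\dots\ge y_{gr_g}(v).$$
Each group has a continuous convex function $\phi_g:\mathbb R_+\to\mathbb R_+$ with $\phi_g(x)/x\to\infty$ as $x\to\infty$. For a distribution $F$ of $v$, define the *item means*, *rank means* and *dispersions*
$$\mu_i(F)=\mathbb E_F[v_i],\qquad m_{gj}(F)=\mathbb E_F[y_{gj}],\qquad \sigma_g(F)=\mathbb E_F\Big[\sum_{K\in g}\phi_g(v_K)\Big].$$
The seller knows that these numbers lie in a convex set $\Omega$ of real vectors. Her ambiguity set, assumed nonempty, is
$$\mathcal F=\{F\in\Delta(\mathbb R^n_+):(\mu(F),m(F),\sigma(F))\in\Omega\}.\tag{1}$$

**Assumption 1 (Balance).** For each $F\in\mathcal F$ there is $\mu'\in\mathbb R^n_+$ such that $(\mu',m(F),\sigma(F))\in\Omega$ and
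$$\sum_{i\in K}\mu'_i=\frac1{r_g}\sum_jm_{gj}(F)\quad\text{for all }K\in g\in\mathcal G.$$

**Example 1.** There are two goods. Each is a category, the two form one group, and $\phi(x)=x^2$. The goods have equal means, and the seller knows that
$$\mathbb E\max\{v_1,v_2\}=2,\qquad \mathbb E\min\{v_1,v_2\}=\frac3{e^2+1},\qquad \mathbb E[v_1^2+v_2^2]=2e-1+\frac{2e^2-1}{(e^2+1)^2}.$$

**Feasible mechanisms.** A mechanism $M=(q,t)$ consists of Borel maps $q:\mathbb R^n_+\to[0,1]^n$ and $t:\mathbb R^n_+\to\mathbb R_+$. It is *feasible* if it is incentive compatible and individually rational:
$$v\cdot q(v)-t(v)\ge\max\{0,\ v\cdot q(v')-t(v')\}\quad\text{for all }v,v'.$$
Given a partition $\mathcal K'$ of $N$, a *$\mathcal K'$-bundled sales* mechanism sells each block of $\mathcal K'$ through its own feasible one-good mechanism.

**Bundle-size pricing.** A *schedule* is an array $p=(p_{gj})$ with entries in $[0,\infty]$. Under $p$, any $k$ categories of group $g$ cost $p_{g1}+\dots+p_{gk}$. The buyer takes his $k$ favorites, where $k$ is the largest maximizer of $\sum_{j\le k}(y_{gj}-p_{gj})$ over $0\le k\le r_g$. Ties between categories are broken in a fixed order.

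A *bundle-size pricing mechanism* draws a schedule from a fixed distribution and lets the buyer choose after seeing it. The expected allocation and payment form a feasible mechanism.

**Robustness solution concept.** Revenue is $R(M,F)=\mathbb E_F[t(v)]$. The optimal guarantee is
$$R^*=\sup_M\inf_{F\in\mathcal F}R(M,F),$$
where $M$ ranges over all feasible mechanisms. A mechanism attaining it is *robustly optimal*.

### 2.1 Discussion of the model

**Rank knowledge.** The sum $m_{g1}+\dots+m_{gk}$ is the average willingness to pay for the right to pick $k$ categories from group $g$. Since $\Omega$ is any convex set, the seller may know these numbers exactly, within intervals, or only for some $k$.

**Balance.** Assumption 1 holds if the categories of each group are known to have equal means. It also holds if item means are unrestricted. It does not require the distributions in $\mathcal F$ to be symmetric.

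**Relation to Che and Zhong.** Suppose every group is a singleton. Then rank means are sums of item means, Assumption 1 holds with $\mu'=\mu(F)$, and (1) is their ambiguity set. Their condition $\phi''\ge\varepsilon>0$ implies our growth condition.

## 3. Robust Optimality of Bundle-Size Pricing

**Theorem 1.** *Under Assumption 1, a bundle-size pricing mechanism is robustly optimal. Moreover, $R^*=\inf_{F\in\mathcal F}\Gamma(F)$, with $\Gamma$ defined in (3) below.*

*Proof.* See Appendix A.1. ∎

**The guarantee.** Throughout, $S$ is an exponential random variable with mean one. Fix $F$ with finite means and a group $g$, and drop the group subscript. Let $V_j$ be the nondecreasing, right-continuous function for which $V_j(S)$ has the law of $y_j$. Write $\operatorname{cav}$ for the least concave majorant on $[0,\infty)$. Starting from $B_{r+1}=0$, define for $j=r,\dots,1$
$$A_j(T)=\int_0^Te^{-s}V_j(s)\,ds,\qquad C_j=A_j+B_{j+1},\qquad B_j=\operatorname{cav}C_j.\tag{2}$$
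Then set
$$\Gamma_g(F)=\sup_{T>0}\frac{C_1(T)}T,\qquad \Gamma(F)=\sum_g\Gamma_g(F).\tag{3}$$

**Construction of prices.** Each concavification in (2) splits a point into two points with the same mean. Together the splits form a martingale $T_1,\dots,T_r$. We use it to build random schedules that earn arbitrarily close to $\Gamma(F)$ or more against $F$, however the ranked values are correlated.

**Construction of nature's distribution.** The slopes of the functions $B_j$ yield curves $W_{g1}\ge\dots\ge W_{gr_g}$ with the rank means of $F$ and no greater dispersion. A *ranking* $\pi$ assigns the ranks $1,\dots,r_g$ bijectively to the categories of each group. *Shares* $w_i\ge0$ sum to one within each category. Given these, let
$$v^\pi_i(s)=w_i\,W_{g,\pi(K)}(s),\qquad i\in K\in g.\tag{4}$$
If $\pi$ is uniform and independent of $S$, no mechanism earns more than $\Gamma(F)$ from $v^\pi(S)$. So whenever nature can hold all schedules to some revenue, she can hold all mechanisms arbitrarily close to it. A minimax theorem completes the argument.

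### 3.1 Implications of Theorem 1

**Corollary 1.** *If every group is a singleton, a $\mathcal K$-bundled sales mechanism is robustly optimal. If there are two goods, each a category, that form one group and Assumption 1 holds, it is robustly optimal to randomize over menus with one price for either good and one price for both.*

The first statement is Theorem 1 of Che and Zhong (2025).

### 3.2 A closed form

The next assumption replaces Assumption 1. Its conditions on $\phi_g$ hold for every power $x^\gamma$ with $\gamma>1$.

**Assumption 2.** $\Omega$ is a single point $(\mu,m,\sigma)$, with all $m_{gj}>0$ and $\sigma_g>\sum_j\phi_g(m_{gj})$. Each $\phi_g$ is $C^2$ on $(0,\infty)$ with $\phi_g''>0$. If $r_g\ge2$, then $x\phi_g''(x)$ is nondecreasing.

We choose $\lambda_g>0$ and $0<\alpha_{gj}<\beta_{gj}$, and put $W^*_{gj}(s)=\min\{\alpha_{gj}e^s,\beta_{gj}\}$. With group subscripts dropped, the parameters must satisfy
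$$\alpha_j\Big(1+\ln\frac{\beta_j}{\alpha_j}\Big)=m_j,\qquad \lambda\int_{\alpha_j}^{\beta_j}\frac{\phi'(\beta_j)-\phi'(x)}x\,dx=1,\qquad \sum_j\mathbb E\,\phi(W^*_j(S))=\sigma.\tag{5}$$
Let $G_j$ be the cdf on $[\alpha_j,\beta_j]$ with density $\lambda(\phi'(\beta_j)-\phi'(x))/x$.

Mechanism $M^*$ draws one uniform $u\in[0,1]$ and posts $p_{gj}=G_{gj}^{-1}(u)$. Distribution $F^*$ is the law of $v^\pi(S)$ in (4) with $W=W^*$. The shares and the law of $\pi$, which is independent of $S$, are chosen to match $\mu$.

**Proposition 1.** *Under Assumption 2 these choices are possible, $F^*\in\mathcal F$, and*
$$R(M,F^*)\le\sum_{g,j}\alpha_{gj}\le R(M^*,F)$$
*for every feasible $M$ and every $F\in\mathcal F$. Thus $(M^*,F^*)$ is a saddle point. Every schedule used by $M^*$ has quantity discounts: $p_{g1}\ge\dots\ge p_{gr_g}$.*

*Proof.* See Appendix A.2. ∎

In Example 1 we have $\lambda=1/2$, $(\alpha_1,\beta_1)=(1,e)$ and $(\alpha_2,\beta_2)=(1,e^2)/(e^2+1)$. As $u$ rises, the price of either good rises from $1$ to about $2.72$, and the price of both from about $1.12$ to $3.60$. The guarantee is about $1.12$. Without the rank means it would be about $0.74$.

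A single rank statistic leads to a familiar tariff.

**Corollary 2.** *Suppose there is one group, with $r\ge2$ categories and $\phi$ as in Assumption 2. The seller knows exactly $\mu$, $\sigma$ and $m_1$, and nothing else, and the categories have equal means. Let $\bar m=(\sum_i\mu_i-m_1)/(r-1)$. If $0<\bar m\le m_1$ and $\sigma>\phi(m_1)+(r-1)\phi(\bar m)$, then a random two-part tariff, consisting of an entry fee and a price per category, is robustly optimal.*

*Proof.* See Appendix A.2. ∎

## 4. Necessity of Mixed Bundling

Che and Zhong's necessity theorem compares their mechanism with mechanisms based on other partitions. The first part of the next theorem restricts all feasible mechanisms, including when the groups are singletons. Write $Q_{gj}(s)=G_{gj}(W^*_{gj}(s))$.

**Theorem 2.** *Suppose Assumption 2 holds and all $\mu_i>0$. In each group, suppose the rank means are strictly decreasing and, for $0<k<r_g$, any $k$ categories have total mean below $m_{g1}+\dots+m_{gk}$. Let $(q,t)$ be robustly optimal.*

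1. *Fix any ranking $\pi$ and any positive shares, and define $v^\pi$ by (4) with $W=W^*$. Then $q_i(v^\pi(s))=Q_{g,\pi(K)}(s)$ for almost every $s$ and all $i\in K\in g$.*
2. *If some group has $r_g\ge2$ and $x\phi_g''(x)$ strictly increasing, then $(q,t)$ is not a $\mathcal K'$-bundled sales mechanism for any partition $\mathcal K'$ of $N$.*

*Proof.* See Appendix A.3. ∎

Given strictly decreasing rank means, the condition on totals holds whenever the categories of a group have equal means. The theorem does not assert uniqueness away from the curves $v^\pi$. Example 1 illustrates part 2.

**Why do separate sales fail?** A good worth $\beta_2\approx0.88$ must be delivered for sure when it is the second choice of a buyer at the top of the curve. The same good must be delivered with probability near zero when it is worth slightly more than $1$ and is the first choice of a buyer near the bottom. Under separate sales, the probability of delivery cannot fall as the good's own value rises.

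**Why does pure bundling fail?** Near $s=1$ the buyer must get his favorite with probability near one, and the other good with probability about $0.68$. This holds whichever good is the favorite. So each good must sometimes be delivered without the other, which also rules out a fixed base good with an optional add-on.

The loss from selling disjoint bundles can be large.

**Proposition 2.** *Let $L\ge1$ be an integer and $n=2^{4^L}$. Let each item be a category, let all categories form one group, and let $\phi(x)=x^2$. There is a singleton $\Omega$ with equal item means for which bundle-size pricing guarantees at least $L/5-1/2$, while every $\mathcal K'$-bundled sales mechanism guarantees at most $11$. The latter bound also holds for randomizations over partitions $\mathcal K'$.*

*Proof.* See Appendix A.4. ∎

## 5. General Distributional Ambiguity

The argument for Theorem 1 is not tied to one dispersion moment. Call the law of the value of a uniformly drawn category of $g$ the *pooled marginal* of $g$. Write $F'\preceq F$ if both of the following hold:

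- In each group with $r_g\ge3$, the rank means agree, and the pooled marginal under $F'$ is a mean-preserving contraction of that under $F$.
- In each group with $r_g\le2$, the law of each $y_{gj}$ under $F'$ is a mean-preserving contraction of its law under $F$.

**Theorem 3.** *Let $\mathcal F$ be any nonempty convex set of distributions with finite means such that $F'\preceq F\in\mathcal F$ implies $F'\in\mathcal F$. Then a bundle-size pricing mechanism is robustly optimal, and $R^*=\inf_{F\in\mathcal F}\Gamma(F)$.*

*Proof.* See Appendix A.5. ∎

This covers any number of upper bounds on convex moments of the pooled marginals, including a cap on category values in each group. With two goods, the seller may have different convex moment bounds for the higher and the lower value. Theorem 3 does not contain Che and Zhong's result on $\mathcal K$-Knightian ambiguity, which needs no closure under contraction.

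## 6. Concluding Remarks

Knowledge of how much buyers value their favorites gives a robustness rationale for mixed bundling. Under the balance assumption, one theorem yields separate sales, pure bundling, categorical bundling and bundle-size pricing, according to how the seller's data are organized.

Several questions remain. For general $\phi$ we have not solved the case of known, unequal category means within a group. We have not treated dispersions specific to each category of a group, or to each rank in groups of three or more. Outside Proposition 1 and Corollary 2, the optimal distribution of schedules comes from a minimax theorem, and we do not claim that its schedules have discounts.

## A. Appendix: Proofs

We use three standard results.

- **Minimax** (Fan, 1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $f:X\times Y\to\mathbb R$ is affine in each argument and upper semicontinuous in the first, then $\max_X\inf_Yf=\inf_Y\max_Xf$.
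- **Convex order** (Shaked and Shanthikumar, 2007, Theorem 3.A.5). Of two laws with the same finite mean, the first is a mean-preserving contraction of the second if and only if its quantile function has a weakly larger integral over every interval $[0,u]$.
- **Majorization** (Marshall et al., 2011). A vector $x$ is *majorized* by $x'$ if their sums agree and, for each $k$, the $k$ largest entries of $x$ sum to no more than those of $x'$. This holds if and only if $x$ is a convex combination of permutations of $x'$. It implies $\sum_j\phi(x_j)\le\sum_j\phi(x'_j)$ for convex $\phi$.

We also need an envelope inequality. Let $v(s)$ be a curve in $\mathbb R^n_+$ such that $z(s)=e^{-s}v(s)$ is Lipschitz, tends to zero, and has an integrable derivative. For a feasible mechanism, $q(v)$ is a subgradient of the buyer's utility $U(v)=v\cdot q(v)-t(v)$. So $U(v(s))$ is locally Lipschitz, with derivative $q(v(s))\cdot v'(s)$ almost everywhere. Hence
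$$e^{-s}t(v(s))=\big(e^{-s}U(v(s))\big)'-q(v(s))\cdot z'(s)\quad\text{a.e.}$$
Since $0\le U(v)\le\sum_iv_i$, integration gives
$$\mathbb E\,t(v(S))\le-\int_0^\infty q(v(s))\cdot z'(s)\,ds.\tag{6}$$
If every $z_i$ is nonincreasing, the right side is at most $\sum_iv_i(0)$.

### A.1 Proof of Theorem 1

Fix $F$ with finite means. In the first two lemmas we also fix a group and drop its subscript. Let $\tau(p,y)$ be the payment for that group under schedule $p$ at ranked values $y$.

By downward induction in (2), the functions $C_j$ and $B_j$ are continuous, nondecreasing, bounded, and at most a constant multiple of $T$. They have the same limit at infinity. On each component of the open set $\{B_j>C_j\}$, the function $B_j$ is affine.

Each such component is bounded. Indeed, on a component $(a,\infty)$ the bounded affine function $B_j$ would equal the constant $C_j(a)\le C_j$. Note also that $\Gamma_g(F)$ is finite and equals the right derivative of $B_1$ at zero.

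**Lemma A.1.** $\sup_p\mathbb E_F\,\tau(p,y)\ge\Gamma_g(F)$.

*Proof.* **Step 1: the martingale.** Fix $T>0$ and put $T_1=T$. Given $T_j$, let $T_{j+1}=T_j$ if $B_{j+1}(T_j)=C_{j+1}(T_j)$. Otherwise $T_j$ lies in a component of $\{B_{j+1}>C_{j+1}\}$. In that case let $T_{j+1}$ be one of its two endpoints, with conditional mean $T_j$.

This martingale has finite support, and $\mathbb E[C_{j+1}(T_{j+1})\mid T_j]=B_{j+1}(T_j)$. Therefore
$$\mathbb E\sum_jA_j(T_j)=C_1(T).\tag{7}$$

**Step 2: the schedule.** Write $h_j=(T_1,\dots,T_j)$, and let $P(h_j)$ be its probability under the martingale. Define $f_j(s)=\mathbb E[\min\{s,T_{j+1}\}\mid h_j]$. This function is nondecreasing and 1-Lipschitz, and it rises from $0$ to $T_j$.

The seller draws $(h_r,S_r)$ from the measure
$$T^{-1}P(h_r)\,\mathbf 1\{0\le s\le T_r\}\,ds,$$
which has mass one because $\mathbb E\,T_r=T$. She sets $S_j=f_j(S_{j+1})$ for $j=r-1,\dots,1$. We claim that
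$$(h_j,S_j)\text{ has law }T^{-1}P(h_j)\,\mathbf 1\{0\le s\le T_j\}\,ds.\tag{8}$$
Suppose (8) holds for $j+1$. Summing over $T_{j+1}$ shows that $(h_j,S_{j+1})$ has law $T^{-1}P(h_j)f_j'(s)\,ds$. The image of $f_j'(s)\,ds$ under $f_j$ is Lebesgue measure on $[0,T_j]$. This proves (8) by induction.

She then posts
$$p_j=\kappa_je^{S_j-T_j},\qquad\text{where }\kappa_j=V_j(T_j).$$

**Step 3: decomposing the payment.** Fix $y$ and let $Z_k=\sum_{i\le k}(y_i-p_i)$. Let $k_j$ be the largest maximizer of $Z_k$ over $0\le k\le j$, and put $c_j=Z_{k_j}-Z_j$. These numbers obey Lindley's (1952) recursion
$$c_0=0,\qquad c_j=(\xi_j-y_j)^+,\qquad\text{where }\xi_j=c_{j-1}+p_j.$$
Moreover,
$$\xi_j=\max_{0\le k<j}\Big(\sum_{i=k+1}^jp_i-\sum_{i=k+1}^{j-1}y_i\Big),\tag{9}$$
and $k=k_{j-1}$ attains this maximum. We have $k_j=j$ if $\xi_j\le y_j$, and $k_j=k_{j-1}$ otherwise. Thus
$$\tau(p,y)=\sum_j\mathbf 1\{\xi_j\le y_j\}\Delta_j,\qquad\text{where }\Delta_j=\sum_{i=k_{j-1}+1}^jp_i.\tag{10}$$

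**Step 4: bounding each term.** Fix $h_j$ and regard $p_1,\dots,p_j$ as functions of $s=S_j\in[0,T_j]$. Each $S_i$ with $i\le j$ is a nondecreasing 1-Lipschitz function of $s$ that vanishes at zero. So $0\le p_i'\le p_i$ almost everywhere.

At almost every $s$, the maximum in (9) has the same derivative as each term attaining it. Hence $\xi_j'\le\Delta_j$ almost everywhere, and
$$\int_0^{T_j}\mathbf 1\{\xi_j\le y_j\}\Delta_j\,ds\ge\min\{y_j,\xi_j(T_j)\}-\min\{y_j,\xi_j(0)\}.$$
At the upper end, $\xi_j(T_j)\ge\kappa_j$. For the lower end, let $c_i^0$ be the value of $c_i$ at the prices $(\kappa_le^{-T_l})_{l\le i}$. It depends only on $h_i$ and $y$, and
$$\min\{y_j,\xi_j(0)\}=\xi_j(0)-c_j^0=\kappa_je^{-T_j}+c_{j-1}^0-c_j^0.$$

Now use (8) and (10), and sum over $j$. The terms $c_j^0-c_{j-1}^0$ telescope to $c_r^0\ge0$. The expected payment of type $y$ is therefore at least
$$\frac1T\,\mathbb E\sum_j\big(\min\{y_j,\kappa_j\}-\kappa_je^{-T_j}\big),$$
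where the expectation is under the martingale law $P$.

Finally, $\mathbb E_F\min\{y_j,V_j(x)\}=A_j(x)+e^{-x}V_j(x)$ for every $x\ge0$. Averaging over $y$ and using (7), the random schedule earns at least $C_1(T)/T$. Take the supremum over $T$. ∎

**Lemma A.2.** *There are functions $W_1\ge\dots\ge W_r\ge0$ on $[0,\infty)$ such that:*

1. *$\mathbb E\,W_j(S)=m_j(F)$ for each $j$.*
2. *$\mathbb E\sum_j\phi(W_j(S))\le\mathbb E_F\sum_j\phi(y_j)$ for every continuous convex $\phi$.*
3. *Each $D_j(s):=e^{-s}\sum_{i\ge j}W_i(s)$ is Lipschitz and nonincreasing, and $D_1(0)=\Gamma_g(F)$.*

*Proof.* **Step 1: ironing.** Let $D_j^0$ be the right derivative of $B_j$. Put $\rho_j^0=D_j^0-D_{j+1}^0$ and $W_j^0=e^s\rho_j^0$. We first show that $W_j^0$ is nonnegative and nondecreasing.

Almost everywhere on $\{B_j=C_j\}$ the two functions have equal derivatives, so $W_j^0=V_j$ there. Consider a component $(a,b)$ of $\{B_j>C_j\}$. Comparing one-sided derivatives at its endpoints gives
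$$W_j^0(a)\ge V_j(a)\ge0,\qquad W_j^0(b-)\le V_j(b-).$$
On $[a,b)$, $D_j^0$ is constant and $D_{j+1}^0$ is nonincreasing. So $W_j^0$ is nondecreasing there, with values in $[V_j(a),V_j(b-)]$. It follows that $W_j^0$ is nonnegative and nondecreasing off a null set, and by right-continuity everywhere.

Next,
$$\int_0^Te^{-s}W_j^0(s)\,ds=B_j(T)-B_{j+1}(T)\ge A_j(T),$$
with equality in the limit $T\to\infty$. Substituting $u=1-e^{-s}$, the convex order criterion shows that $W_j^0(S)$ is a mean-preserving contraction of $y_j$.

Let $\mathcal D$ be the class of functions $D\ge0$ such that $D$ is nonincreasing and $e^sD$ is nondecreasing. Every $D_j^0$ lies in $\mathcal D$. The class is closed under convex combinations, minima and pointwise limits. Each $D\in\mathcal D$ is Lipschitz with constant $D(0)$, because
$$0\le D(s)-D(s')\le D(s)(1-e^{s-s'})\quad\text{for }s<s'.$$
Thus $W^0$ satisfies 1–3, but it may not be ordered in $j$.

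**Step 2: ordering.** For $(D_1,\dots,D_r)\in\mathcal D^r$, put $D_{r+1}=0$ and $\rho_j=D_j-D_{j+1}$. Call the tuple *admissible* if $\int\rho_j=m_j(F)$ for all $j$ and $\rho(s)$ is majorized by $\rho^0(s)$ for all $s$. The tuple $D^0$ is admissible.

Every admissible tuple has $\rho\ge0$ and $D_j\le D_1=D_1^0$, and $D_1^0$ is bounded and integrable. By Arzelà–Ascoli and dominated convergence, some admissible tuple minimizes $\int\sum_j\rho_j^2$.

Suppose that, at this minimizer, $\delta=\rho_j-\rho_{j+1}$ is negative somewhere. The function $\delta$ is continuous and $\int\delta=m_j-m_{j+1}\ge0$. So $\eta=\int\delta^-/\int\delta^+$ lies in $(0,1]$. Let $\bar D=(D_j+D_{j+2})/2$, and replace $D_{j+1}$ by
$$\min\{\bar D,\ (1-\eta)D_{j+1}+\eta\bar D\}=D_{j+1}+\tfrac12(\eta\delta^+-\delta^-).$$
The left side shows that the new function lies in $\mathcal D$. The right side shows that its integral is unchanged.

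The replacement preserves $\rho_j+\rho_{j+1}$ and turns $\delta$ into $(1-\eta)\delta^+$. So the new vector $\rho(s)$ is majorized by the old one. The new tuple is admissible and has a strictly smaller objective, a contradiction.

The minimizer is therefore ordered. The functions $W_j=e^s\rho_j$ satisfy 1 and 3 by admissibility, and 2 by majorization and Step 1. ∎

**Lemma A.3.** *Take the curves of Lemma A.2 for all groups, and any shares. Let $F'$ be the law of $v^\pi(S)$ in (4), with $\pi$ uniform and independent of $S$. Then $R(M,F')\le\Gamma(F)$ for every feasible $M$.*

*Proof.* Let $x^\pi_{gj}(s)=\sum_{i\in K}w_iq_i(v^\pi(s))$, where $K$ is the category of $g$ with rank $j$ under $\pi$. Let $x_{gj}(s)\in[0,1]$ be its average over $\pi$.

Let $\pi'$ be $\pi$ with ranks $j$ and $j+1$ of group $g$ exchanged. Adding the two incentive constraints between $v^\pi(s)$ and $v^{\pi'}(s)$ gives
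$$(W_{gj}-W_{g,j+1})\big[x^\pi_{gj}-x^\pi_{g,j+1}+x^{\pi'}_{gj}-x^{\pi'}_{g,j+1}\big]\ge0.$$
If $W_{gj}=W_{g,j+1}$, the two types coincide and the bracket is zero. So the bracket is always nonnegative, and averaging gives $x_{gj}\ge x_{g,j+1}$.

Each $D_{gj}$ is Lipschitz, nonincreasing and integrable, so (6) applies to every $v^\pi$. Average over $\pi$ and sum by parts in $j$:
$$R(M,F')\le\sum_g\int_0^\infty\Big[-D'_{g1}x_{g1}+\sum_{j\ge2}(-D'_{gj})(x_{gj}-x_{g,j-1})\Big]ds.$$
The terms with $j\ge2$ are nonpositive. Hence the right side is at most $\sum_gD_{g1}(0)=\Gamma(F)$. ∎

**The seller's guarantee.** Schedules form a compact set. For fixed $y$, the payment $\tau(p,y)$ is upper semicontinuous in $p$. To see this, note that a size chosen along a convergent sequence of schedules is optimal at the limit, where ties go to the largest size. Also, $0\le\tau(p,y)\le\sum_jy_j$.

By Fatou's lemma, revenue against any $F\in\mathcal F$ is a bounded upper semicontinuous function of the schedule. It is therefore affine and upper semicontinuous on the weakly compact set of distributions over schedules. The set $\mathcal F$ is convex, because the moments are linear in $F$. By the minimax theorem and Lemma A.1, some bundle-size pricing mechanism guarantees at least $\inf_{\mathcal F}\Gamma$.

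**Nature's bound.** Fix $F\in\mathcal F$ and take $\mu'$ from Assumption 1. Choose shares proportional to $\mu'$ within each category, and arbitrary if the category's mean is zero. Then $F'$ in Lemma A.3 has moments $(\mu',m(F),\sigma')$ with $\sigma'\le\sigma(F)$. Following a remark of Che and Zhong, we restore the dispersions by a rare spread.

Let $\widehat F$ use the same shares and a uniform ranking. Independently of the ranking, the ranked values of group $g$ equal $(b_gm_{gj})_j$ with probability $1/b_g$ and are zero otherwise, where $b_g\ge1$. Then $\widehat F$ has item means $\mu'$ and rank means $m(F)$. Its dispersion in group $g$ is
$$b_g^{-1}\sum_j\phi_g(b_gm_{gj})+(1-b_g^{-1})\,r_g\phi_g(0).$$
This is continuous in $b_g$, and at $b_g=1$ it is at most $\sigma'_g$ by Jensen's inequality. It tends to infinity unless all $m_{gj}$ vanish. In that case all three distributions already have the same dispersion in group $g$.

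So for any $\varepsilon\in(0,1)$ we can choose $(b_g)$ such that $(1-\varepsilon)F'+\varepsilon\widehat F$ has moments $(\mu',m(F),\sigma(F))$. This mixture lies in $\mathcal F$. By Lemma A.3 and individual rationality, no mechanism earns more than $\Gamma(F)+\varepsilon\sum_i\mu'_i$ against it. Hence $R^*\le\inf_{\mathcal F}\Gamma$, which proves the theorem. ∎

### A.2 Proofs of Proposition 1 and Corollary 2

**Lemma A.4.** *Let $p_j:[0,1]\to\mathbb R_+$ be continuous and nondecreasing. Let $\psi_j$ be concave on $\mathbb R_+$, with $\psi_j(p_j(u))=\int_0^up_j$. Suppose $\psi_j$ has a supergradient $a_j(u)$ at $p_j(u)$ such that $a_1(u)\ge\dots\ge a_r(u)\ge0$ and $a_j(1)=0$. Then, for every $y\ge0$,*
$$\int_0^1\tau(p(u),y)\,du\ge\sum_j\psi_j(y_j).$$

*Proof.* The chosen size $k(u)$ is nonincreasing in $u$. Let $u_j=\sup\{u:k(u)\ge j\}$, with $\sup\emptyset=0$. Then $u_1\ge\dots\ge u_r$, and the expected payment is $\sum_j\psi_j(p_j(u_j))$. By concavity, it suffices to show
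$$\sum_ja_j(u_j)\big(y_j-p_j(u_j)\big)\le0.$$
Terms with $u_j=1$ vanish. For $u<1$, the indices with $u_j=u$, if there are any, form an interval $\{i,\dots,l\}$. Just above $u$ the buyer chooses size $i-1$. By continuity,
$$\sum_{j=i}^k(y_j-p_j(u))\le0\quad\text{for }i\le k\le l.$$
The weights $a_j(u)$ are nonnegative and nonincreasing in $j$. Summation by parts gives $\sum_{j=i}^la_j(u)(y_j-p_j(u))\le0$. ∎

**The parameters.** Fix a group. The solutions of the first equation in (5) are $\alpha_j=m_j/(1+\ln\ell)$ and $\beta_j=\ell\alpha_j$, for $\ell>1$. As $\ell$ rises, $\alpha_j$ falls from $m_j$ to $0$ and $\beta_j$ rises from $m_j$ to infinity. The integral in the second equation equals
$$I(\alpha_j,\beta_j)=\int_{\alpha_j}^{\beta_j}\phi''(x)\ln(x/\alpha_j)\,dx.$$
This is strictly decreasing in $\alpha_j$ and strictly increasing in $\beta_j$, and it rises from $0$ to infinity with $\ell$. So the first two equations determine $(\alpha_j,\beta_j)$ as continuous functions of $\lambda$.

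As $\lambda\to\infty$, the dispersion of $W^*(S)$ tends to $\sum_j\phi(m_j)$. As $\lambda\to0$, we have $\alpha_j\to0$ and $\beta_j\to\infty$. For each fixed $c>0$,
$$\mathbb E\big[W_j^*(S)\mathbf 1\{W_j^*(S)\ge c\}\big]=m_j-\alpha_j\ln(c/\alpha_j)\to m_j.$$
Since $\phi\ge0$ is superlinear, the dispersion then tends to infinity. Some $\lambda$ therefore solves the third equation.

On a level set of $I$, the parameters $\alpha$ and $\beta$ increase together, and $\alpha(1+\ln(\beta/\alpha))$ increases in both. So $\alpha_j$ and $\beta_j$ are nonincreasing in $j$, strictly where $m_j$ is strictly decreasing. In particular, the curves $W_j^*$ are ordered.

**Nature's distribution.** Since $\mathcal F$ is nonempty, the category means of each group are majorized by its rank means. They are thus an average of permutations of the rank means, and this average gives the law of $\pi$. With shares proportional to $\mu$, we get $F^*\in\mathcal F$. Each $e^{-s}W_j^*(s)$ is nonincreasing, so (6) gives $R(M,F^*)\le\sum\alpha_{gj}$ for every $M$.

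**The mechanism.** Define
$$\psi_j(x)=\lambda\big[\phi'(\beta_j)(x-\alpha_j)-\phi(x)+\phi(\alpha_j)\big].$$
Let $p_j(u)=G_j^{-1}(u)$ and $a_j(u)=\psi_j'(p_j(u))$. The density of $G_j$ is $\psi_j'(x)/x$. Hence $\psi_j(p_j(u))=\int_0^up_j$, $a_j\ge0$ and $a_j(1)=0$.

To order the $a_j$, let $x_j(a)$ solve $\psi_j'(x)=a$ for $0\le a\le a_j(0)$. A change of variables in $1-u=1-G_j(p_j(u))$ gives
$$1-u=\int_0^{a_j(u)}\frac{a\,da}{\lambda\,x_j(a)\,\phi''(x_j(a))}.\tag{11}$$
Since $\beta_j\ge\beta_{j+1}$, we have $x_j(a)\ge x_{j+1}(a)$ where both are defined. By Assumption 2, the integrand for $j$ is at most that for $j+1$. Therefore $a_j(u)\ge a_{j+1}(u)$. The inequality is strict for $u<1$ if $m_j>m_{j+1}$ and $x\phi''(x)$ is strictly increasing.

By Lemma A.4, the payment under $M^*$ is at least
$$\Psi(v):=\sum_{g,j}\psi_{gj}(y_{gj}(v)).$$
Because $\lambda_g$ is common to the ranks of a group, $\mathbb E_F\Psi$ is an affine function of $(m(F),\sigma(F))$. It is thus constant on $\mathcal F$. Evaluating it at $F^*$ gives $\sum\alpha_{gj}$, since
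$$\mathbb E\,\psi_j(W_j^*(S))=\int_{\alpha_j}^{\beta_j}\psi_j'(x)\frac{\alpha_j}x\,dx=\alpha_j.$$
This proves the saddle inequalities.

Finally, $(\ln p_j)'=1/a_j$ on $[0,1)$. So $p_j(u)=\beta_j\exp(-\int_u^11/a_j)$, which is nonincreasing in $j$. ∎

**Proof of Corollary 2.** Apply the construction to the rank means $(m_1,\bar m,\dots,\bar m)$, which majorize the equal category means. Ranks $2,\dots,r$ receive identical parameters. So $\mathbb E_F\Psi$ depends only on $m_1$, $\sum_i\mu_i$ and $\sigma$, and the saddle inequalities hold on the whole ambiguity set. Each schedule has $p_1\ge p_2=\dots=p_r$. This is an entry fee $p_1-p_2$ together with a price $p_2$ per category. ∎

### A.3 Proof of Theorem 2

**Step 1: $t\ge\Psi$ everywhere.** Let $\Theta$ be the linear space of moment vectors in which, for each group, the item means and the rank means have the same total. Let $\theta^*\in\Theta$ be the known vector. Write $\mathbb E_F\Psi=\Lambda(\theta(F))$, where $\theta(F)$ is the moment vector of $F$ and $\Lambda$ is affine.

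At the solution of (5), the $C^1$ map
$$(\alpha_j,\beta_j)\mapsto\big(\mathbb E\,W_j^*(S),\ \mathbb E\,\phi(W_j^*(S))\big)$$
has Jacobian determinant $\alpha_j/(\lambda\beta_j)>0$. Apply the inverse function theorem, assigning any change in $\sigma_g$ to rank one. It gives parameters that match the rank means and dispersions of every $\theta\in\Theta$ near $\theta^*$, and these parameters are $C^1$ in $\theta$.

The strict inequalities assumed in the theorem persist near $\theta^*$. So the perturbed curves stay ordered, and the item means can still be matched. This gives a distribution $F_\theta$ with moments $\theta$. By (6), no mechanism earns more than $\bar\alpha(\theta):=\sum\alpha_{gj}(\theta)$ against it.

In particular, $\Lambda(\theta)\le R(M^*,F_\theta)\le\bar\alpha(\theta)$, with equality at $\theta^*$. Since $\bar\alpha$ is differentiable,
$$\bar\alpha(\theta)=\Lambda(\theta)+o(|\theta-\theta^*|).$$

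Fix $v$, and let $\theta_v$ be the moment vector of the point mass at $v$. For small $\delta>0$, put $\theta_\delta=(\theta^*-\delta\theta_v)/(1-\delta)$. The mixture with weight $\delta$ on $v$ and weight $1-\delta$ on $F_{\theta_\delta}$ lies in $\mathcal F$. Robust optimality gives
$$R^*\le(1-\delta)\bar\alpha(\theta_\delta)+\delta t(v)=R^*+\delta\big(t(v)-\Psi(v)\big)+o(\delta).$$
Hence $t(v)\ge\Psi(v)$.

**Step 2: part 1.** Write $v(s)=v^\pi(s)$ and $z(s)=e^{-s}v(s)$. Let item $i$ belong to a category of rank $j$. Put $\bar s=\ln(\beta_j/\alpha_j)$ and $Q=Q_j$. Then $Q'(s)=\psi_j'(W_j^*(s))$, and $Q=1$ beyond $\bar s$.

By Step 1 and (6),
$$R^*=\mathbb E\,\Psi(v(S))\le-\int q(v(s))\cdot z'(s)\,ds\le R^*.$$
Since $z_i'<0$ beyond $\bar s$, equality forces $q_i(v(s))=1$ for almost every $s>\bar s$.

Now take $0<a<b<\bar s$. Let $\chi$ equal $0$ on $[0,a]$, equal $1$ on $[b,\bar s]$, equal $0$ on $[\bar s+1,\infty)$, and be linear in between. Obtain $v^\varepsilon(s)$ by adding $\varepsilon e^s\chi(s)$ to coordinate $i$ of $v(s)$. For small $|\varepsilon|$, values stay nonnegative, the ranking is unchanged, and $z_i+\varepsilon\chi$ is decreasing beyond $\bar s$.

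Write $\langle\cdot\rangle$ for the average over $[a,b]$. Since $z_i$ is constant on $[0,\bar s]$, inequality (6) gives
$$\mathbb E\,t(v^\varepsilon(S))\le R^*+\varepsilon-\varepsilon\langle q_i(v^\varepsilon)\rangle.$$
Step 1 and integration by parts give
$$\mathbb E\,t(v^\varepsilon(S))\ge R^*+\varepsilon\int Q'\chi+O(\varepsilon^2)=R^*+\varepsilon-\varepsilon\langle Q\rangle+O(\varepsilon^2).$$
Incentive compatibility implies $\varepsilon\,q_i(v^\varepsilon)\ge\varepsilon\,q_i(v)$ on $(a,b]$. So $\varepsilon\langle q_i(v)-Q\rangle\le O(\varepsilon^2)$ for both signs of $\varepsilon$, and the average is zero. As $a$ and $b$ were arbitrary, $q_i(v(s))=Q(s)$ almost everywhere.

**Step 3: part 2.** Suppose the mechanism is a $\mathcal K'$-bundled sale. Take a category $K$ of the group $g$ in question and a block $J\in\mathcal K'$ that meets $K$. Fix positive shares.

Suppose first that $J$ meets another category of $g$. Give the two categories ranks one and two. Part 1 then requires $Q_1=Q_2$ almost everywhere. But (11) gives $Q_1'(0)=a_1(0)>a_2(0)=Q_2'(0)$, a contradiction.

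Otherwise, compare two rankings in which $K$ is first and second, respectively, and which agree outside $g$. The value of $J$ along the two curves is $cW_1^*(s)+d(s)$ and $cW_2^*(s)+d(s)$, where $c>0$ and $d$ is continuous. Since $\alpha_1>\alpha_2$,
$$cW_2^*(s)+d(s)<cW_1^*(s')+d(s')\quad\text{for all small }s,s'.$$
The allocation of $J$ is nondecreasing in its value. So $Q_2(s)\le Q_1(s')$ for almost all small $s,s'>0$. Letting $s'\to0$ gives $Q_2(s)=0$, which is false for $s>0$. ∎

### A.4 Proof of Proposition 2

**The moments.** Put $n_0=0$. For $h=1,\dots,L$, let
$$n_h=2^{4^h},\qquad \underline x_h=n_h^{-1/2},\qquad \bar x_h=n_h^{-1/4}.$$
Define $F$ using disjoint events $E_h$ of probability $n_h^{-1/2}$. These probabilities sum to less than one, and outside the events all values are zero. On $E_h$, a uniformly random set of $n_h$ items has a common value $X\in[\underline x_h,\bar x_h]$, independent of the set, and the other items have value zero. The law of $X$ is given by
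$$\Pr(E_h,\ X\ge x)=\frac1{n_hx}\quad\text{for }x\in[\underline x_h,\bar x_h].$$
Let $\Omega$ consist of the moment vector of $F$. Integrating the tails gives $\sigma\le2\sum_h\bar x_h<2$ and
$$m_j\ge\frac{1+\frac14\ln n_h}{n_h}\quad\text{for }j\le n_h.$$

**Bundle-size pricing.** For $n_{h-1}<j\le n_h$, take
$$p_j(u)=n_h^{u-1},\qquad \psi_j(x)=\frac{\min\{x,1\}-1/n_h}{\ln n_h}.$$
Lemma A.4 applies, with $a_j(u)=1/\ln n_h$ for $u<1$ and $a_j(1)=0$. We have $\min\{x,1\}\ge x-x^2/4$ and $\ln n_h>1$. So the guarantee is at least
$$\sum_h\frac{n_h-n_{h-1}}{4n_h}-\frac\sigma4\ge\frac L5-\frac12.$$

**Bundled sales.** A one-good mechanism earns no more than the best posted price (Myerson, 1981). It therefore suffices to show that a block of $b$ items, at any price $p>0$, earns at most $11b/n$ against $F$.

Given $E_h$, the number $H$ of valued items in the block is hypergeometric. Its mean is $\nu_h=bn_h/n$, and $\mathbb E H^2\le\nu_h+\nu_h^2$. Put $c_h=\max\{1,\nu_h\}$. The contribution of $E_h$ to revenue is
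$$\frac1{n_h}\mathbb E\Big[\min\Big\{H,\frac p{\underline x_h}\Big\}\mathbf 1\Big\{H\ge\frac p{\bar x_h}\Big\}\Big]\le\frac{2b}n\min\Big\{1,\ \frac p{c_h\underline x_h},\ \frac{c_h\bar x_h}p\Big\}.\tag{12}$$
The three bounds follow by bounding the integrand by $H$, by $(p/\underline x_h)\mathbf 1\{H\ge1\}$, and by $H^2\bar x_h/p$, respectively.

The intervals $[c_h\underline x_h,c_h\bar x_h]$ fall into two families. They equal $[n_h^{-1/2},n_h^{-1/4}]$ when $\nu_h\le1$, and $(b/n)[n_h^{1/2},n_h^{3/4}]$ otherwise. Since $n_{h+1}=n_h^4$, consecutive intervals in either family are separated by a factor of at least $4$.

So within each family, the minima in (12) sum to at most $2(1+\frac14+\frac1{16}+\cdots)=\frac83$. The block earns at most $(2b/n)(16/3)<11b/n$. The same $F$ works for every partition, which also covers randomizations. ∎

### A.5 Proof of Theorem 3

We first show that when $r=2$, the curves $W^0$ from Step 1 of Lemma A.2 are already ordered. This amounts to $D_1^0\ge2D_2^0$.

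We have $\operatorname{cav}(A_2+B_2)=2B_2$. Indeed, $A_2+B_2\le2B_2$, with equality wherever $A_2=B_2$, and $B_2$ is affine between such points. Also, $C_1-(A_2+B_2)=A_1-A_2$ is nondecreasing, because $V_1\ge V_2$.

Let $C$ be either $C_1$ or $A_2+B_2$, and let $c>0$. The right derivative of $\operatorname{cav}C$ at $s$ is at least $c$ exactly when $s$ is strictly below the largest maximizer of $C(T)-cT$. Adding a nondecreasing function to $C$ cannot lower that maximizer. Hence $D_1^0\ge2D_2^0$.

Now fix $F\in\mathcal F$. Use $W^0$ in groups with $r_g\le2$, and the curves of Lemma A.2 in the others. The distribution $F'$ of Lemma A.3 then satisfies $F'\preceq F$, so it lies in $\mathcal F$. Thus $R^*\le\Gamma(F)$.

The proof of the seller's guarantee in Appendix A.1 used only convexity of $\mathcal F$ and finite means. So some bundle-size pricing mechanism guarantees $\inf_{\mathcal F}\Gamma$, and it is robustly optimal. ∎
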